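\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,times}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bA}{\mathbb{A}}

\begin{document}
\title{A Short Proof that Fictitious Play Converges\\ in Systems with Many Strategic Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fictitious play lets a large population learn an equilibrium by repeatedly solving one agent's control problem. Mguni, Jennings and Munoz de Cote (2018) state that, in a monotone mean field game, it yields an improvement path converging to an approximate Markov-Nash equilibrium of the $N$-player game. We give a short, self-contained proof. Earlier convergence proofs for monotone games either require unique best responses or pass through continuous-time dynamics. We do neither: we take the most exploitable limit point of the beliefs and compare it with a slightly earlier one. The argument allows continuous states, arbitrary ties and inexact best responses, and it also proves that an equilibrium exists.
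\end{abstract}

\section{Introduction}

Learning in a multi-agent system (MAS) becomes harder with every added agent. When agents are interchangeable, one can replace them by their distribution and let a representative agent respond to the average of past distributions. This is fictitious play \cite{brown} in a mean field game \cite{lasry}. The main result of Mguni, Jennings and Munoz de Cote \cite[Theorem 2]{mguni} is that some such process is an improvement path and converges to an $\epsilon$-Markov-Nash equilibrium of the $N$-player game. Their argument appeals to potential games and to two-timescale stochastic approximation.

The difficulty is that a best response can jump when the belief barely moves. One line of work excludes jumps by assuming unique best responses, and then uses a one-step recursion \cite{hadikhanloo}. Its extension to inexact responses needs further control on their distributions \cite{elie}. Another line lets learning run in continuous time, where the gain from deviating is a Lyapunov function \cite{sandholm,perrin}. For discrete rounds with ties, the closest results are the finite-dimensional theorems of Hadikhanloo, Laraki, Mertikopoulos and Sorin \cite{hlms} and of Hough \cite{hough}; see also Harks \cite{harks}. These proofs interpolate the iterates, show that the limits solve a differential inclusion \cite{bhs}, differentiate the Lyapunov function almost everywhere along solutions, and integrate.

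We keep that Lyapunov function, and the idea of looking backwards inside the limit set \cite{sorin,hough}. Our contribution is to observe that one backward step from the \emph{worst} limit point is enough. No trajectory has to be constructed. The convergence proof consists of passing to subsequences and one chain of inequalities, and it works directly on spaces of measures. It needs no potential, no fixed point theorem and no stochastic approximation theorem.

We first set up the two games. We then show that exploitability vanishes (Theorem \ref{gap}), state the main result (Theorem \ref{main}) and bound the error in the $N$-player game (Theorem \ref{error}). Two examples explain the form of the statement. The assumptions and all proofs are in the supplementary material.

\section{Background}

\subsection{Problem formulation: $N$-Player Stochastic Games}

The state space $\cS\subset\mathbb{R}^d$ is closed and the action set $\bA\subset\mathbb{R}^d$ is compact. Spaces $\cP(\cdot)$ of probability measures carry the weak topology. For $y\in\cS^N$ write $m_y=\frac1N\sum_j\delta_{y^j}$. In game (A), agent $i$ has dynamics and reward
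\[
x^i_{k+1}=f(x^i_k,a^i_k,\zeta^i_k),\qquad
J^i=\E\sum_{k=0}^T L(x^i_k,m_{x_k},a^i_k),
\]
where the noises are i.i.d.\ across agents and times. A \emph{policy} $\pi=(\pi_k(da\,|\,x))_{k\le T}$ is decentralised: it reads only the agent's own current state. A deviating agent may use any randomised rule based on the joint history.

\begin{definition}
A profile of Markov strategies is an \emph{$\epsilon$-Markov-Nash equilibrium} ($\epsilon$-M-NE) at a given start if no agent can raise $J^i$ by more than $\epsilon$ by deviating alone.
\end{definition}

For $\lambda\in\cP(\cS)$, a \emph{$\lambda$-start} consists of independent initial states whose laws average to $\lambda$. This covers i.i.d.\ initial states. It also covers every fixed $y\in\cS^N$, with $\lambda=m_y$.

\subsection{Mean Field Games}

As in \cite{mguni}, the reward is separable, $L(x,m,a)=\ell(x,a)+F(x,m)$, and the coupling $F$ is $C^1$ in $m$ and penalises crowding.

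\begin{definition}
$F$ is \emph{monotone} if $\int(F(x,m)-F(x,m'))\,(m-m')(dx)\le0$ for all $m,m'\in\cP(\cS)$. It is \emph{strictly monotone} if equality forces $m=m'$.
\end{definition}

\section{MAS with Infinite Agents}

Fix an initial distribution $\lambda$. In game (B), one agent faces a sequence $m=(m_0,\dots,m_T)$ of distributions and earns
\[
J[x,\pi,m]=\E\Big[\sum_{k=0}^T L(x_k,m_k,a_k)\,\Big|\,x_0=x\Big].
\]
The \emph{flow} of $\pi$ is the sequence $\mu=(\mu_k)_{k\le T}$ of the laws of $(x_k,a_k)$ when $x_0\sim\lambda$. Its state marginals form the \emph{state flow} $m^\mu$. The pair $(\pi,m^\mu)$ is an \emph{equilibrium} of (B) if $\pi$ is optimal against $m^\mu$ from $\lambda$-almost every $x$. Averages and limits of policies always mean averages and limits of their flows.

Let $K$ be the set of flows, and put
\[
R(\nu,\mu)=\sum_{k=0}^T\int L(x,m_k^\mu,a)\,\nu_k(dx,da),\qquad
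G(\mu)=\max_{\nu\in K}R(\nu-\mu,\mu)\ge0 .
\]
Thus $R(\nu,\mu)$ is the reward for playing $\nu$ in a population playing $\mu$. It is linear in $\nu$. The \emph{exploitability} $G(\mu)$ is the largest gain from deviating. The next lemma collects routine facts.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(a)] $K$ is convex, compact and metrisable.
\item[(b)] Against any $m$, some policy is optimal from every state, among all non-anticipating rules. A policy that is optimal from $\lambda$-almost every state can be made optimal from every state without changing its flow.
\item[(c)] $R$ and $G$ are continuous. There is a continuous function $B$ on $K^3\times[0,1]$ such that, for all $\nu,\mu,\mu',\sigma\in K$ and $h\in[0,1]$,
\begin{gather}
R(\mu-\mu',\mu)\le R(\mu-\mu',\mu'),\label{mono}\\
R(\nu,(1-h)\mu+h\sigma)-R(\nu,\mu)=h\,B(\nu,\mu,\sigma,h).\label{smooth}
\end{gather}
\end{enumerate}
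\end{lemma}

By (b), the equilibrium flows are exactly the zeros of $G$.

\section{Theoretical Contribution}

\subsection{Averaging Best Responses Removes Exploitability}

\begin{theorem}\label{gap}
Let $\beta_n\in(0,1]$ satisfy $\beta_n\to0$ and $\sum_n\beta_n=\infty$. Suppose that $z^n,u^n\in K$ satisfy
\[
z^{n+1}=(1-\beta_n)z^n+\beta_nu^n,\qquad
\eta_n:=\max_{\nu\in K}R(\nu-u^n,z^n)\to0 .
\]
Then $G(z^n)\to0$.
\end{theorem}

The idea is that any limit point $\mu$ is a mixture of an earlier limit point $\mu_h$ with a small weight $h$ of near-best responses. Monotonicity then gives $G(\mu_h)\ge(1+h)G(\mu)-o(h)$. At the worst limit point this forces $G(\mu)=0$.

The proof uses only parts (a) and (c) of Lemma \ref{basic}. It therefore also proves Hough's convergence theorem for $C^1$ monotone variational inequalities \cite{hough}, and Robinson's for zero-sum games \cite{robinson}.

\subsection{Learning in Large Population MAS}

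Consider a path of policies $\pi^n$ with flows $\mu^n$ and state flows $m^n$. Write $\bar\mu^n=\frac1n\sum_{j\le n}\mu^j$. Its state flow $\bar m^n$ is the \emph{belief} after round $n$.

\begin{definition}
The path is
\begin{itemize}
\item a \emph{fictitious play process} (FPP) if $\max_{\nu\in K}R(\nu-\mu^{n+1},\bar\mu^n)\to0$;
\item an \emph{exact} FPP if $J[x,\pi^{n+1},\bar m^n]=\sup_\pi J[x,\pi,\bar m^n]$ for all $x$ and $n$;
\item an \emph{improvement path} if $R(\mu^{n+1},\bar\mu^n)\ge R(\mu^n,\bar\mu^n)$ for all $n$, so that no update lowers the expected reward against the current belief.
\end{itemize}
A sequence \emph{converges to equilibrium} if all its limit points are equilibria of (B).
\end{definition}

The notion of convergence is that of \cite[Definition 7]{mguni}, and limit points exist because $K$ is compact. Both kinds of FPP occur in \cite{mguni}. Its definition is the exact one, while its proof uses approximate responses in the manner of Leslie and Collins \cite{leslie}. We prove the main result for both.

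\begin{theorem}\label{main}
Fix any $\lambda\in\cP(\cS)$.
\begin{enumerate}
\item[(i)] From every initial policy there is an FPP that is an improvement path and along which $(\pi^n,m^n)$ converges to equilibrium.
\item[(ii)] From a suitable initial policy there is an exact FPP with the same two properties.
\item[(iii)] Along every FPP, the averages $\bar\mu^n$ converge to equilibrium.
\item[(iv)] If $F$ is strictly monotone, all equilibria have the same state flow $m^*$. Then $m^n\to m^*$ in (i) and (ii), and $\bar m^n\to m^*$ in (iii). If, moreover, only one flow is a best response to $m^*$, then $(\pi^n,m^n)$ converges to the unique equilibrium along every FPP.
\end{enumerate}
Each of these limit points is an $\epsilon_N$-M-NE of game (A) at every $\lambda$-start, where $\epsilon_N\to0$ does not depend on $\lambda$.
\end{theorem}

The process in (i) is explicit. With $u^n$ a best response to $\bar\mu^n$, it is
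\begin{equation}\label{process}
\mu^{n+1}=(1-\tau_n)\bar\mu^n+\tau_nu^n,\qquad
\tau_n=\frac1{1+H_n},\qquad H_n=\sum_{j=1}^n\frac1j .
\end{equation}
A fraction $\tau_n$ of the agents best-respond, and the rest replay a random earlier round. Mixing the average policy with a best response is familiar from fictitious self-play \cite{heinrich}.

Part (iii) does not ask how responses are found. It applies to any run of a model-free learner whose suboptimality tends to zero, however slowly. We make no claim that a particular neural actor-critic has this property.

\subsection{The Approximation Error}

\begin{theorem}\label{error}
Let $\pi$ be an equilibrium policy of (B) for $\lambda$, and let $N\ge2$. At every $\lambda$-start, $(\pi,\dots,\pi)$ is an $\epsilon_N$-M-NE of (A) with $\epsilon_N=C\sqrt{\log N/N}$, where $C$ depends only on the model. One may take $\epsilon_N=C/\sqrt N$ if $\delta F/\delta m$ is uniformly H\"older in $x$, or if deviators observe only their own history.
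\end{theorem}

Theorem 2 of \cite{mguni} leaves $\epsilon$ unspecified. The rate $1/\sqrt N$ given elsewhere in that paper is derived for Lipschitz pairwise interactions, $F(x,m)=\int\hat L(x,z)\,m(dz)$, which satisfy our H\"older condition. For general $F$ and fully informed deviators, our bound has the extra factor $\sqrt{\log N}$.

A decentralised policy has to depend on the initial distribution (Example 2). If agents may read the current joint state, one profile serves all starts. This supplement to Theorem \ref{main} is a discrete-time version of the master equation argument of \cite{master}.

\begin{corollary}\label{ally}
Let $\cS$ be compact and $F$ strictly monotone. At time $t$ in joint state $y$, let all agents play the first step of an equilibrium of (B) started from $(t,m_y)$, chosen measurably. This Markov profile is an $\epsilon_N'$-M-NE of (A) at all $y\in\cS^N$ simultaneously, with $\epsilon'_N\to0$.
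\end{corollary}

\section{Examples}

Both examples use $\cS=\bA=\{0,1\}$, $T=1$, $f(x,a,\zeta)=a$ and
\[
L(x,m,a)=-c\,|x-a|-m(\{x\}),\qquad c\in(0,1)\text{ irrational}.
\]
This game is strictly monotone. If everyone starts at the same site, the equilibrium fraction of movers is $q^*=(1-c)/2$.

\medskip\noindent\textbf{Example 1:} \textit{Exact responses can oscillate for ever.}
Take $\lambda=\delta_0$ and start an exact FPP from a deterministic policy. By induction, the believed fraction of movers is rational and so differs from $q^*$, and the next response sends everyone to the same site. In (A), a deviator then gains at least $1-c-1/N$. So part (ii) cannot hold for every initial policy, and the last hypothesis in (iv) cannot be dropped.

\medskip\noindent\textbf{Example 2:} \textit{No decentralised policy serves all starts.}
Suppose a common policy, possibly depending on $N$, were an $o(1)$-M-NE at every $y$. The two unanimous starts force both of its moving probabilities to tend to $q^*$. An evenly split population then stays evenly split in the limit. An agent who never moves gains $cq^*-o(1)$, a contradiction.

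\section{Conclusion}

Convergence of fictitious play in monotone mean field games follows from comparing two limit points of the beliefs. The comparison is unaffected by ties, by vanishing errors and by the dimension of the space of flows. Being a compactness argument, it gives no rate in the number of rounds.

\appendix
\section{Supplementary Material}

\subsection*{Assumptions}

\begin{assumption}\label{a1}
$f$ is Borel, and Lipschitz in $(x,a)$ uniformly in $\zeta$.
\end{assumption}
\begin{assumption}\label{a2}
$L=\ell+F$ with $\ell$ and $F$ bounded and continuous, and $|F(x,m)-F(x',m)|\le c|x-x'|^\alpha$ for some $c>0$ and $\alpha\in(0,1]$.
\end{assumption}
\begin{assumption}\label{a3}
$F$ is monotone.
\end{assumption}
\begin{assumption}\label{a4}
There is a bounded continuous function $D=\delta F/\delta m$ such that
\[
F(x,m')-F(x,m)=\int_0^1\!\!\int D(x,(1-s)m+sm',z)\,(m'-m)(dz)\,ds .
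\]
\end{assumption}

These are the assumptions of \cite{mguni} with the topology made explicit. We read ``$C^1$'' as including boundedness of $D$, which is automatic on compact state spaces. We use continuity in the action in place of convexity. No assumption on the population dynamics is needed, since $f$ determines them. The Lipschitz and H\"older bounds matter only in Step 3 of the proof of Theorem \ref{error}; elsewhere continuity suffices. The data may also depend on $k$, with no change to the proofs.

\subsection*{Technical Proofs}

\subsubsection*{Proof of Lemma \ref{basic}}

\begin{proof}
(a) Let $P(x,a,\cdot)$ be the law of $f(x,a,\zeta)$. Every flow satisfies $m_0^\mu=\lambda$ and $m_{k+1}^\mu=\mu_kP$. Conversely, if $\mu$ satisfies these equations, the disintegration $\mu_k=m_k^\mu(dx)\pi_k(da\,|\,x)$ gives a policy with flow $\mu$. The map $\mu_k\mapsto\mu_kP$ is affine and weakly continuous, so $K$ is convex and closed in $\cP(\cS\times\bA)^{T+1}$.

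If $m_k^\mu$ stays in a compact set, so does $\mu_k$, by Prokhorov's theorem and compactness of $\bA$. Then so does $m_{k+1}^\mu$. By induction, $K$ is compact.

(b) Put $v_{T+1}=0$, $Q_k(x,a)=L(x,m_k,a)+Pv_{k+1}(x,a)$ and $v_k(x)=\max_aQ_k(x,a)$. These functions are bounded and continuous. For any non-anticipating rule, telescoping gives
\begin{equation}\label{bellman}
\E v_0(x_0)-\E\sum_kL(x_k,m_k,a_k)=\sum_k\E\big[v_k(x_k)-Q_k(x_k,a_k)\big]\ge0 .
\end{equation}
The lexicographically least maximiser of $Q_k(x,\cdot)$ is Borel in $x$ and attains equality from every state. A policy that is optimal from $\lambda$-almost every state uses only maximisers at time $k$, outside a null set for the law of $x_k$. Redefine it on that set to be the least maximiser.

(c) The difference between the two sides of \eqref{mono} is $\sum_k\int(F(x,m_k^\mu)-F(x,m_k^{\mu'}))(m_k^\mu-m_k^{\mu'})(dx)\le0$. Assumption \ref{a4} gives \eqref{smooth} with
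\[
B=\sum_k\int_0^1\!\!\iint D\big(x,m_k^\mu+sh(m_k^\sigma-m_k^\mu),z\big)\,(m_k^\sigma-m_k^\mu)(dz)\,m_k^\nu(dx)\,ds .
\]
Products of weakly convergent probability measures on separable metric spaces converge weakly. Treating the measure argument of $L$ or $D$ as a Dirac factor shows that $R$ and $B$ are continuous. So is $G$, because $K$ is compact.
\end{proof}

\subsubsection*{Proof of Theorem \ref{gap}}

\begin{proof}
Let $\gamma=\limsup_nG(z^n)$ and $C=\max|B|$. Choose a subsequence along which $z^n\to\mu$ with $G(\mu)=\gamma$.

\emph{Step 1: look back.} Fix $h\in(0,1)$. For $j<n$, unrolling the recursion gives
\[
z^n=w_jz^j+(1-w_j)s_j,\qquad w_j=\prod_{l=j}^{n-1}(1-\beta_l),
\]
where $s_j$ is a convex combination of $u^j,\dots,u^{n-1}$. Let $p=p(n)$ be the largest index with $w_p\le1-h$. Since $\sum\beta_l=\infty$, it exists for large $n$ and tends to infinity. Since $\beta_p\to0$, we have $w_p\to1-h$. Along a further subsequence $z^p\to\mu_h$ and $s_p\to\sigma_h$, so
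\begin{equation}\label{back}
\mu=(1-h)\mu_h+h\sigma_h,\qquad G(\mu_h)\le\gamma .
\end{equation}
For $p\le j<n$ and $\nu\in K$, \eqref{smooth} gives $R(\nu-u^j,z^n)\le\eta_j+2C(1-w_p)$. Average over $j$ with the weights of $s_p$ and pass to the limit:
\begin{equation}\label{near}
R(\nu-\sigma_h,\mu)\le2Ch\qquad\text{for all }\nu\in K.
\end{equation}

\emph{Step 2: compare.} Let $h\to0$ along a sequence for which $\sigma_h$ has a limit $\sigma$. By \eqref{back}, $\mu_h\to\mu$. By \eqref{near}, $\sigma$ is a best response to $\mu$, so $R(\sigma-\mu,\mu)=\gamma$. Since $\mu-\mu_h=h(\sigma_h-\mu_h)$, \eqref{mono} gives
\[
R(\sigma_h-\mu_h,\mu_h)\ge R(\sigma_h-\mu_h,\mu).
\]
Since $B(\sigma,\mu_h,\sigma_h,h)$ and $B(\sigma_h,\mu_h,\sigma_h,h)$ have the same limit, \eqref{smooth} gives
\[
R(\sigma-\sigma_h,\mu_h)=R(\sigma-\sigma_h,\mu)+o(h).
\]
Adding the two relations,
\begin{align*}
\gamma\ge G(\mu_h)\ge R(\sigma-\mu_h,\mu_h)&\ge R(\sigma-\mu_h,\mu)+o(h)\\
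&=\gamma+hR(\sigma_h-\mu_h,\mu)+o(h)=\gamma+h\gamma+o(h).
\end{align*}
Hence $\gamma=0$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{error}}

Step 1 is the usual mean field comparison (cf.\ \cite{saldi}). It already gives $\epsilon_N\to0$ when $\cS$ is compact. Steps 2 and 3 supply the rate and cover unbounded $\cS$.

\begin{proof}
\emph{Step 1: comparison.} Let $\kappa=2\sup|D|$, so that moving a mass $t$ within $m$ changes $F(x,m)$ by at most $\kappa t$. Let $m$ be the state flow of $\pi$, and fix an agent $i$. Let $M_k$ be the empirical measure at time $k$ of the other agents together with an independent replica of agent $i$ who follows $\pi$. Its $N$ points are independent, their laws average to $m_k$, and agent $i$ cannot affect them. Put $e_k(x)=F(x,M_k)-F(x,m_k)$.

Whatever agent $i$ does, $J^i$ is within $(T+1)\kappa/N$ of
\[
\E\sum_kL(x^i_k,m_k,a^i_k)+\sum_k\E e_k(x^i_k).
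\]
The law of $x_0^i$ is at most $N\lambda$, so $\pi$ maximises the first term by \eqref{bellman}. Write $x_k$ for the conforming path and $x_k'$ for the deviating path. The gain from deviating is at most
\begin{equation}\label{gain}
2(T+1)\kappa/N+\sum_k\E\big[e_k(x'_k)-e_k(x_k)\big].
\end{equation}
For bounded $\varphi$, the integral $\int\varphi\,d(M_k-m_k)$ has mean zero and variance at most $\|\varphi\|_\infty^2/N$. On compact $\cS$, uniform continuity of $F$ therefore gives $\E\sup_x|e_k(x)|\to0$, uniformly in the start.

In general, fix $k$, drop it from the notation, and write $e=\bar e+\xi$ with $\bar e(x)=\E e(x)$.

\emph{Step 2: the mean.} We combine Minty's perturbation trick \cite{minty} with the replace-one argument of \cite{bousquet}. Fix points $x,x'$ and $t=N^{-1/2}$, and put
\[
\Phi=F(\cdot,(1-t)M+t\delta_{x'})-F(\cdot,(1-t)m+t\delta_{x}).
\]
Then $|\Phi-e|\le2\kappa t$, and monotonicity gives $t(\Phi(x')-\Phi(x))\le(1-t)\int\Phi\,d(m-M)$.

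Let $Z^j$ be the points of $M$ and $\tilde Z^j$ independent copies. Swapping $Z^j$ with $\tilde Z^j$ preserves the joint law and changes the function $\Phi$ by at most $\kappa/N$. Hence $\E\Phi(\tilde Z^j)\le\E\Phi(Z^j)+\kappa/N$. Averaging over $j$ gives $\E\int\Phi\,d(m-M)\le\kappa/N$, and therefore
\[
\bar e(x')-\bar e(x)\le\frac{\kappa}{Nt}+4\kappa t=\frac{5\kappa}{\sqrt N}.
\]

\emph{Step 3: the fluctuation.} A path that uses only the agent's own history is independent of $M$, so $\xi$ has mean zero along it. This applies to the conforming path, and it finishes the proof for such deviations.

For a general deviation, condition on agent $i$'s initial state and noises, which are independent of $M$. Then $x_k'$ lies in a fixed set $\Gamma$, the image of $\bA^k$ under a map whose Lipschitz constant depends only on the model. Replacing one $Z^j$ changes $\xi(x)-\xi(x')$ by at most $\rho(x,x')/N$, where
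\[
\rho(x,x')=\min\{2\kappa,\Lambda|x-x'|^\alpha\},\qquad\Lambda=2cN .
\]
If $D$ is H\"older in $x$ with constant $c$ and exponent $\alpha$, Assumption \ref{a4} allows $\Lambda=2c$ instead.

We use two textbook inequalities \cite[Chapters 6 and 13]{blm}.
\begin{itemize}
\item \emph{Bounded differences.} If a function $Y$ of $N$ independent variables changes by at most $b$ when one variable changes, then $\E\exp(s(Y-\E Y))\le\exp(Nb^2s^2/8)$ for all real $s$.
\item \emph{Dudley's bound.} Let $X$ be a centred continuous process on a compact metric space $(\Gamma,\rho)$, with $\E\exp(s(X_x-X_{x'}))\le\exp(s^2\rho(x,x')^2/2)$ for all $s,x,x'$. Then $\E\sup X\le C_0\int_0^{\operatorname{diam}\Gamma}\sqrt{\log n(r)}\,dr$. Here $C_0$ is universal and $n(r)$ is the least number of $\rho$-balls of radius $r$ covering $\Gamma$.
\end{itemize}
By the first inequality, the second applies to $X=\sqrt N\xi$. We have $\operatorname{diam}\Gamma\le2\kappa$ and $n(r)\le(1+C_1(\Lambda/r)^{1/\alpha})^{dT}$, so
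\[
\E\xi(x'_k)\le\E\sup_\Gamma\xi\le C_2\sqrt{\log(2+\Lambda)/N},
\]
with $C_1,C_2$ depending only on the model. Insert this and Step 2 into \eqref{gain}.
\end{proof}

\subsubsection*{Proof of Theorem \ref{main}}

\begin{proof}
(iii) Apply Theorem \ref{gap} with $z^n=\bar\mu^n$, $u^n=\mu^{n+1}$ and $\beta_n=1/(n+1)$.

(i) For the process \eqref{process}, $\bar\mu^{n+1}=(1-\beta_n)\bar\mu^n+\beta_nu^n$ with $\beta_n=\tau_n/(n+1)\sim1/(n\log n)$. Theorem \ref{gap} gives $G(\bar\mu^n)\to0$. The response $\mu^{n+1}$ falls short of optimal by $(1-\tau_n)G(\bar\mu^n)$, so the path is an FPP. Since $\tau_n\to0$, the sequences $\mu^n$ and $\bar\mu^n$ have the same limit points, and these are equilibria.

To check improvement, eliminate $\bar\mu^n$ from the two recursions:
\[
\mu^{n+1}-\bar\mu^{n+1}=\theta\,(u^n-\bar\mu^{n+1}),\qquad
\theta=\frac{n\tau_n}{n+1-\tau_n}=\frac1{1+H_n+H_n/n}\le\tau_{n+1}.
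\]
It follows that
\[
R(\mu^{n+1}-\bar\mu^{n+1},\bar\mu^{n+1})\le\tau_{n+1}G(\bar\mu^{n+1})=R(\mu^{n+2}-\bar\mu^{n+1},\bar\mu^{n+1}).
\]
This covers every update but the first, which gains $\tau_1G(\mu^1)\ge0$.

(ii) An exact FPP is an improvement path by definition, even state by state. By (i) an equilibrium exists, and by Lemma \ref{basic}(b) its policy can be taken optimal from every state. The constant path at this policy is an exact FPP.

(iv) If $\mu,\mu'$ are equilibria, then $R(\mu-\mu',\mu)\ge0\ge R(\mu-\mu',\mu')$. So \eqref{mono} is an equality, and strict monotonicity gives $m^\mu=m^{\mu'}$. Convergence of the state flows follows by compactness. Along any FPP, continuity of $R$ makes every limit point of $\mu^n$ a best response to $m^*$. If there is only one best response, it is the equilibrium flow.

The final assertion is Theorem \ref{error}.
\end{proof}

\subsubsection*{Proof of Corollary \ref{ally}}

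\begin{proof}
Let $\mathcal E_t(\lambda)$ be the set of equilibrium flows of (B) started from $\lambda$ at time $t$. It is nonempty by Theorem \ref{main}. The values $v_t(x;m)$ from Lemma \ref{basic} are jointly continuous, by backward induction. A flow is an equilibrium exactly when $R(\mu,\mu)=\int v_t(x;m^\mu)\lambda(dx)$, so $\mathcal E_t$ has a closed graph. Hence the unique state flow $m^{t,\lambda}$ is continuous in $\lambda$, and $U_t(x,\lambda)=v_t(x;m^{t,\lambda})$ is uniformly continuous. Put $U_{T+1}=0$.

A correspondence between compact metric spaces with closed graph and nonempty values has a Borel selection \cite{krn}. Choose $\mu^{t,\lambda}\in\mathcal E_t(\lambda)$ in this way. By \eqref{bellman}, the tail of an equilibrium is an equilibrium. With $\lambda'=m^{t,\lambda}_{t+1}$, this gives
\[
L(x,\lambda,a)+\E\,U_{t+1}(f(x,a,\zeta),\lambda')\le U_t(x,\lambda),
\]
with equality for $\mu_t^{t,\lambda}$-almost every $(x,a)$.

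In joint state $y$, take $\lambda=m_y$ and let agent $j$ draw its action from $\mu_t^{t,\lambda}$ conditioned on the atom $x=y^j$. The next states are independent, and their laws average to $\lambda'$. By the variance bound following \eqref{gain}, replacing $\lambda'$ with their empirical measure changes $\E U_{t+1}$ by at most some $\delta_N\to0$. This holds uniformly in $y$, and also when one agent deviates. Summing over $t$, a deviator $i$ earns at most $U_0(y^i,m_y)+T\delta_N$ from the start $y$. Conforming earns at least $U_0(y^i,m_y)-T\delta_N$.
\end{proof}

\end{document}
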